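# A dichotomy for bilevel programming problems with payoff-driven nonconvex nonsmooth lower level programs and its applications to newsvendor problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Guo reduced four bilevel programs with max–min lower levels to single level or min–max problems. We classify the whole family to which these programs belong. In this family the follower maximizes, over a fixed set, a continuous utility of his own decision and of the leader's payoff. The deciding property is monotonicity: raising the payoff in every scenario never lowers it in the chosen scenario. For concave payoffs, every monotone follower admits an exact reformulation without multipliers or the lower level value function. For each fixed rational piecewise linear utility, the problem with jointly concave piecewise linear payoffs is either solvable in polynomial time or NP-hard to approximate within an additive constant. For real-valued payoffs and utilities that are monotone in the payoff and uniformly unbounded below, with ties broken as in the four models, only max–min behavior escapes hardness. Without concavity, a similar criterion separates NP from $\Sigma_2^p$-hardness in the optimistic piecewise linear case. The optimistic dichotomy already holds for multi-product newsvendor problems with one demand variable.

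**Keywords** Bilevel programming · Dichotomy theorem · Nonconvex · Nonsmooth · Newsvendor problem · One-shot decision theory

## 1 Introduction

In a bilevel programming problem (BLPP), a leader chooses $x$ and a follower answers by solving an optimization problem. We study the optimistic and pessimistic problems

$$\max_{x\in X}\ \max_{y\in S(x)} f(x,y),\qquad\qquad \sup_{x\in X}\ \min_{y\in S(x)} f(x,y), \tag{1.1}$$

in which $S(x)$ is the solution set of

$$\max_{y\in Y}\ U\big(y,f(x,y)\big). \tag{1.2}$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex, and $f$ and $U$ are continuous. We call this follower *payoff-driven*, because $x$ affects him only through the leader's payoff $f$. His utility $U$ may be nonconvex, nonsmooth and nonmonotone.

For a nonconvex lower level, the standard route to a single level problem uses the optimal value function of the follower (Outrata 1990; Ye and Zhu 1995; Lin et al. 2014). This function is rarely available explicitly. Zhu and Guo (2017) removed it, for $n=m=1$, from four models of one-shot decision theory (Guo 2011). With $g(y)\in[0,1]$ the relative likelihood of the scenario $y$, their followers are:

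- Model I (optimistic): $U(y,b)=\min\{g(y),b\}$;
- Model II (optimistic): $U(y,b)=\min\{1-g(y),b\}$;
- Model III (pessimistic): $U(y,b)=\min\{g(y),1-b\}$;
- Model IV (pessimistic): $U(y,b)=\min\{1-g(y),1-b\}$.

They presented this as a first step toward general nonconvex nonsmooth lower levels. Further reformulations for followers of max–min type appear in Zhu (2019) and Zhu and Guo (2020). This leaves a basic question: *which followers make a bilevel program easy?*

Known complexity results do not answer it. Linear BLPPs are strongly NP-hard (Jeroslow 1985; Hansen et al. 1992), and polynomial BLPPs are $\Sigma_2^p$-hard (Bolte et al. 2024). Grüne et al. (2026) develop a general framework for bilevel hardness. Tractable cases have been found by fixing the number of variables or constraints of the follower (Deng 1998; Ketkov and Prokopyev 2025). We know of no classification by the follower's preferences.

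We give one in the style of Schaefer (1978): the pair $(Y,U)$ is fixed, and $X$ and $f$ form the input. Call the follower *monotone* if a pointwise larger payoff function on $Y$ never yields a smaller payoff at the point he selects. Our results are as follows.

1. For payoffs concave in $y$, monotonicity is equivalent to the exactness of one explicit reformulation (Theorem 2.1). If $U$ is piecewise linear and $f$ is jointly concave, this reformulation consists of a fixed number of convex programs (Theorem 2.2).
2. For rational piecewise linear data with $f$ jointly concave, (1.1) is solvable in polynomial time if the follower is monotone on such data. Otherwise it is NP-hard to approximate (Theorem 2.3).
3. Let payoffs range over $\mathbb R$, let $U$ be monotone in the payoff, and let $\max_yU(y,\cdot)$ be unbounded below. With ties broken as in Models I–IV, every monotone follower is of max–min type (Theorem 2.4).
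4. Allow nonconcave piecewise linear payoffs and additional follower variables. Then the optimistic problem either has an explicit single level form or is $\Sigma_2^p$-hard (Theorem 2.5).

One consequence is that smoothing can destroy tractability. For a smooth unimodal $g$, replacing the minimum in Model I or III by a maximum entropy function gives an NP-hard problem for every value of the smoothing parameter, even when $m=1$.

Several ideas have precedents. Monotonicity axioms single out proportional and monotone path solutions in bargaining theory (Kalai 1977; Thomson and Myerson 1980). The max–min criteria in Theorem 2.4 are the possibilistic utilities of Dubois and Prade (1995). Measuring fractionality by $\sum_i\min\{x_i,1-x_i\}$ is standard in bilevel hardness proofs. Our main point is the converse of such proofs: whenever this simple reduction is unavailable, the problem has a hidden convex structure.

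Section 2 contains the classification. Section 3 shows that the optimistic dichotomy persists for newsvendor problems, and Section 4 concludes.

## 2 The classification of payoff-driven followers

We begin with the standing assumption and the definitions.

**Assumption 2.1** The set $Y$ is nonempty, compact and convex, and $J\subset\mathbb R$ is a closed interval with nonempty interior. The function $U:Y\times J\to\mathbb R$ is continuous, and $f$ takes values in $J$. Whenever rational data are discussed, $Y$ is a rational polytope and the finite endpoints of $J$ are rational.

A *profile* is a continuous function $h:Y\to J$. Put

$$v(h):=\max_{y\in Y}U\big(y,h(y)\big),$$

and call the maximizers *responses* to $h$. Let $\Phi(h)$ be the largest value of $h$ at a response in the optimistic case, and the smallest in the pessimistic case. A response at which $h$ equals $\Phi(h)$ is a *focus point*. Problem (1.1) maximizes $\Phi(f(x,\cdot))$ over $X$. Under uniform convergence, $v$ is continuous and the optimistic $\Phi$ is upper semicontinuous.

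Let $\mathcal C$ be the class of concave profiles. Let $\mathcal C_{\mathbb Q}$ consist of those that are minima of finitely many rational affine functions.

**Definition 2.1** The follower is *monotone on* a class $\mathcal H$ if $\Phi(h)\le\Phi(h')$ for all $h,h'\in\mathcal H$ with $h\le h'$.

We call $U$ *piecewise linear* if $Y\times J$ is a finite union of polyhedra on each of which $U$ is affine. It is *rational* if all these data are rational. We use the following consequence of Fourier–Motzkin elimination.

> **(F)** A nonempty set defined from rational linear inequalities by Boolean operations and real quantifiers contains a rational point.

*Example 2.1* (the argument of Zhu and Guo). Let $J=[0,1]$. Suppose that $g$ is continuous, equals $1$ at each of its local maximizers, and equals $0$ at each of its local minimizers. Write any of Models I–IV as $U=\min\{\gamma(y),\beta(b)\}$. A response with $\gamma(y)<\beta(h(y))$ would be a local maximizer of $\gamma$ with $\gamma(y)<1$. Hence $v(h)=\beta(\Phi(h))$. Since $v$ and $\beta$ are monotone in the same direction, all four followers are monotone on all profiles.

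### 2.1 Equivalent model for monotone followers

Define

$$\varphi(b):=\max_{y\in Y}U(y,b),\qquad R:=\{(y,b)\in Y\times J: U(y,b)=\varphi(b)\},\qquad R_b:=\{y:(y,b)\in R\}. \tag{2.1}$$

The function $\varphi$ is continuous, and the *ridge* $R$ is closed. In the optimistic case put

$$Z_b:=\{(y,c)\in Y\times J:\ c<b,\ U(y,c)>\varphi(b)\}. \tag{2.2}$$

In the pessimistic case replace $U(y,c)>\varphi(b)$ by $U(y,c)\ge\varphi(b)$. None of these objects depends on $X$ or $f$. Our reformulation is

$$\begin{aligned}\sup\quad & b\\ \text{s.t.}\quad & x\in X,\quad (y,b)\in R,\quad f(x,y)\ge b,\\ & f(x,y')>c\quad\text{for all }(y',c)\in Z_b.\end{aligned} \tag{2.3}$$

Accordingly, $b\in J$ is *admissible for* $h$ if $h(y)\ge b$ for some $y\in R_b$ and $h(y')>c$ for all $(y',c)\in Z_b$.

The key lemma says that a monotone follower's focus point is optimal on the entire region between the graph of $h$ and the horizontal plane through that point.

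**Lemma 2.1** *Let the follower be monotone on $\mathcal H\in\{\mathcal C,\mathcal C_{\mathbb Q}\}$. Let $h\in\mathcal H$ and $b=\Phi(h)$. Then $U(y,c)\le v(h)$ whenever $c$ lies in the closed interval with endpoints $b$ and $h(y)$. In particular,*

$$v(h)=\varphi(\Phi(h)). \tag{2.4}$$

*Moreover, every $h\in\mathcal C$ has a response $y$ with $(y,h(y))\in R$.*

*Proof* Put $t=v(h)$. For $c\in J$ and $s\in[0,1)$ define

$$h^c:=\min\{h,c\},\qquad h^{c,s}:=(1-s)h^c+sc.$$

Both are at least $h^c$, and $h^c\le h$. Both belong to $\mathcal H$, provided that $c$ and $s$ are rational when $\mathcal H=\mathcal C_{\mathbb Q}$. We apply monotonicity only to such parameters.

First let $c>b$. Monotonicity gives $\Phi(h^c)\le b<c$. Thus $v(h^c)$ is attained at a point where $h^c=h$, and so $v(h^c)\le t$. By continuity,

$$U(y,c)\le t\qquad\text{whenever } b\le c\le h(y). \tag{2.5}$$

For every $c\ge b$, therefore, $v(h^c)=t$ and a focus point of $h$ remains a response to $h^c$. The two profiles have the same responses of height below $b$. Under either tie rule we obtain

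$$\Phi(h^c)\ge b\qquad(c\ge b). \tag{2.6}$$

By monotonicity, $\Phi(h^{c,s})\ge b$. At a focus point $y$ of $h^{c,s}$ this gives

$$0\le h^{c,s}(y)-h^c(y)=\frac{s}{1-s}\big(c-h^{c,s}(y)\big)\le\frac{s}{1-s}(c-b).$$

Fix $s$ and let $c$ decrease to $b$, or take $c=b$ if $b=\max J$. Since $U(y,h^c(y))\le t$ and $U$ is uniformly continuous on compact sets, we get $v(h^{b,s})\le t$. As $s$ varies, continuity yields

$$U(y,c)\le t\qquad\text{whenever } h(y)\le c\le b. \tag{2.7}$$

Taking $c=b$ in (2.5) and (2.7) shows that $\varphi(b)\le t$. A focus point shows the reverse inequality, which proves (2.4).

Finally, every $h\in\mathcal C$ is a uniform limit of profiles $h_k\in\mathcal H$. By (2.4), their focus points $y_k$ satisfy $(y_k,h_k(y_k))\in R$. Any limit point of $(y_k)$ is the required response. □

**Theorem 2.1** *Let $\mathcal H=\mathcal C$, or let $\mathcal H=\mathcal C_{\mathbb Q}$ with $U$ rational and piecewise linear. The follower is monotone on $\mathcal H$ if and only if, for every $h\in\mathcal H$, the number $\Phi(h)$ is the largest admissible number for $h$.*

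*In particular, suppose that the follower is monotone on $\mathcal C$ and $f$ is concave in $y$. Then (1.1) and (2.3) have the same optimal value and the same optimal decisions $x$.*

*Proof* A number admissible for $h$ is admissible for every $h'\ge h$. This proves the "if" part.

Conversely, assume monotonicity, and first let $\mathcal H=\mathcal C$. We show that $b=\Phi(h)$ is admissible. By (2.4), a focus point lies in $R_b$. Suppose that $(y',c)\in Z_b$ and $h(y')\le c$. Lemma 2.1 gives $U(y',c)\le\varphi(b)$, which is a contradiction in the optimistic case.

In the pessimistic case we get $U(y',c)=\varphi(b)$. Choose $s\in[0,1)$ with $h^{b,s}(y')=c$. By Lemma 2.1, $v(h^{b,s})\le\varphi(b)$, so $y'$ is a response to $h^{b,s}$. Using (2.6),

$$\Phi(h^{b,s})\le c<b\le\Phi(h^b).$$

This contradicts $h^{b,s}\ge h^b$.

Now let $a$ be any admissible number. The graph of $h^a$ contains a ridge point of height $a$. Its points of height below $a$ lie on the graph of $h$, hence outside $Z_a$. By the definition of $Z_a$, it follows that $\Phi(h^a)=a$. Monotonicity gives $a\le\Phi(h)$.

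For $\mathcal H=\mathcal C_{\mathbb Q}$, fact (F) shows that $b$ is rational. It also shows that an offending point $(y',c)$, or an admissible $a>b$, can be chosen rational. All the profiles used above then belong to $\mathcal C_{\mathbb Q}$. □

The theorem covers more than Models I–IV. For instance, let $U(y,b)=u(b)$ with $u$ any continuous function. If $h\le h'$ and $\Phi(h)>\Phi(h')$, then both numbers lie in the ranges of both profiles, so the follower ranks them inconsistently. Hence this follower is monotone.

**Theorem 2.2** *Let $U$ be piecewise linear. There is a finite list of systems of the form*

$$x\in X,\qquad (y,b)\in P,\qquad f(x,y)\ge b,\qquad f\big(x,y_i(b)\big)\ \rhd_i\ c_i(b)\quad(i=1,\dots,r), \tag{2.8}$$

*whose union is the feasible set of (2.3) for every $f$ concave in $y$. Here $P$ is given by finitely many weak or strict linear inequalities, the maps $y_i,c_i$ are affine, and each $\rhd_i$ is $\ge$ or $>$. These data do not depend on $X$ or $f$, and they are rational if $U$ is rational. If $f$ is jointly concave, each system is convex in $(x,y,b)$.*

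*Proof* Let $D$ be one of the polyhedra on which $U$ is affine, and put

$$T_b:=\{(y,c)\in D:\ c\le b,\ U(y,c)\ge\varphi(b)\}.$$

Let $\ell=U-\varphi(b)$ in the optimistic case and $\ell=b-c$ in the pessimistic case. Then $\ell$ is affine and nonnegative on $T_b$, and $Z_b\cap D=T_b\cap\{\ell>0\}$.

Suppose that this set is nonempty, so that it is dense in $T_b$. For a concave profile $h$, we claim that the following are equivalent:

- $h(y)>c$ on $Z_b\cap D$;
- $h(y)\ge c$ at every vertex of $T_b$, with strict inequality at the vertices where $\ell>0$.

The first implies the second by continuity. For the converse, write a point of $T_b$ as a convex combination of vertices plus $(0,-\tau)$ with $\tau\ge0$. This is possible because $Y$ is bounded and $c\le b$. If $\ell>0$ at the point, then either $\tau>0$ or a vertex with $\ell>0$ has positive weight. In both cases concavity gives $h(y)>c$.

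The function $\varphi$ is piecewise linear, and $b$ enters the description of $T_b$ only through right-hand sides. We can therefore split $J$ into finitely many points and open intervals with the following properties. On each piece $\varphi$ is affine. For every $D$, the set $Z_b\cap D$ is either always empty or always nonempty. The vertices of $T_b$ are fixed affine functions of $b$, and $\ell$ has a fixed sign at each of them.

For each piece $I$ and each polyhedron $D'$, take $P=R\cap D'\cap(Y\times I)$ and append the vertex conditions for all $D$ that meet $Z_b$. This gives (2.8). □

### 2.2 The dichotomy for concave payoffs

A *concave instance* consists of a nonempty rational polytope $X$, given by inequalities, and an expression for $f$ built from rational affine functions by sums and minima. Let OPT be the value of (1.1). Define

$$\delta:=\sup\{\Phi(h)-\Phi(h'):\ h,h'\in\mathcal C_{\mathbb Q},\ h\le h'\}. \tag{2.9}$$

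Thus $\delta=0$ exactly when the follower is monotone on $\mathcal C_{\mathbb Q}$.

**Theorem 2.3** *Fix $Y$, $J$, $U$ and either tie rule.*

*(a) Suppose that $\delta=0$ and $U$ is rational and piecewise linear. For concave instances, one can compute OPT in polynomial time, together with an optimal $x$ whenever one exists.*

*(b) Suppose that $0<\delta'<\delta$, with $U$ merely continuous. There is a constant $\alpha$ such that it is NP-hard to distinguish concave instances with $\mathrm{OPT}\ge\alpha$ from those with $\mathrm{OPT}<\alpha-\delta'$. It is also NP-hard to find an $x$ whose value is at least $\mathrm{OPT}-\delta'$.*

*Proof* (a) For rational $x$ we have $f(x,\cdot)\in\mathcal C_{\mathbb Q}$. By Theorem 2.1, $\Phi(f(x,\cdot))$ is then the largest admissible number. By (F), this holds for every $x\in X$. It remains to optimize over the systems (2.8), whose number is fixed.

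Introduce one auxiliary variable for each minimum in each occurrence of $f$. Each system becomes a linear system of polynomial size, possibly with strict inequalities. Linear programming decides its feasibility, computes the supremum of $b$, and finds a maximizer if there is one.

(b) Choose $h\le h'$ in $\mathcal C_{\mathbb Q}$ with $\Phi(h)-\Phi(h')>\delta'$, and a rational $M\ge\max_Y(h'-h)$. Consider a 3-CNF formula with three distinct variables in each clause. Give the two literals of the $i$th variable the values $x_i$ and $1-x_i$. Let $\sigma(x)$ be the minimum, over all clauses, of the sum of the literal values in the clause. Put

$$d(x):=\sum_i\min\{x_i,1-x_i\},\qquad X:=\{x\in[0,1]^n:\sigma(x)\ge1\},$$

$$f(x,y):=\min\{h'(y),\ h(y)+M\,d(x)\}. \tag{2.10}$$

This is a concave instance, since $h\le f\le h'$ and $X$ contains the center of the cube.

A satisfying assignment $x$ gives $f(x,\cdot)=h$, so $\mathrm{OPT}\ge\alpha:=\Phi(h)$. Now take any $x\in X$, and let $\bar x$ be a nearest binary vector. If $\bar x$ is not satisfying, then

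$$1\le\sigma(x)\le\sigma(\bar x)+d(x)=d(x),$$

and so $f(x,\cdot)=h'$. An unsatisfiable formula therefore gives $\mathrm{OPT}=\Phi(h')<\alpha-\delta'$. Moreover, every $x$ of value greater than $\Phi(h')$ rounds to a satisfying assignment. □

*Remark 2.1* The constant $\delta$ is the exact threshold for finding approximate solutions when the follower is optimistic and $U$ is rational, piecewise linear and nondecreasing in $b$. Maximize $(U(y,b),b)$ lexicographically subject to $x\in X$ and $b\le f(x,y)$. This takes a fixed number of linear programs. A solution $(\hat x,\hat y,\hat b)$ has $\hat b=\Phi(\bar h)$, where $\bar h=\max_xf(x,\cdot)\in\mathcal C_{\mathbb Q}$, and $\hat y$ is a response to $f(\hat x,\cdot)$. Since $\bar h$ dominates every $f(x,\cdot)$, the value of $\hat x$ is at least $\mathrm{OPT}-\delta$.

**Corollary 2.1** *Let $U(y,b)=A(g(y),b)$, with $A$ strictly increasing in its first argument. If some concave profile has no response that maximizes $g$, then $\delta>0$.*

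*In particular, let $g$ be differentiable with a unique maximizer, interior to $Y$. For every $k>0$, Theorem 2.3(b) applies to the utilities $g(y)\pm kb$ and to the smoothed Models I and III,*

$$-k^{-1}\ln\big(e^{-kg(y)}+e^{-kb}\big),\qquad -k^{-1}\ln\big(e^{-kg(y)}+e^{-k(1-b)}\big).$$

*Proof* Here $R_b=\operatorname{argmax}g$ for every $b$, so the first claim follows from the last assertion of Lemma 2.1. For the listed utilities, take a nonconstant affine profile $h$. At the maximizer of $g$, the gradient of $A(g(y),h(y))$ is $(\partial A/\partial b)\nabla h\ne0$. Hence that point is not a response. □

*Remark 2.2* The condition on $g$ in Example 2.1 follows from Assumption 2.2 of Zhu and Guo (2017). Quasi-concavity, as in their Assumption 2.1, is not enough. Let $g$ be quasi-concave on $[0,1]$, with $g=1/2$ on $[0.1,0.8]$ and $g(0.9)=1$, and let $h(y)=1-y$. In Model I we have $v(h)=1/2$ but $\varphi(\Phi(h))\ge0.9$. Thus (2.4) fails and $\delta>0$.

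### 2.3 Uniqueness of the max–min followers

We now identify the monotone followers who always prefer larger payoffs, as in Models I and II, or always prefer smaller ones, as in Models III and IV.

**Theorem 2.4** *Let $J=\mathbb R$, let $\varphi$ be unbounded below, and let $\mathcal H\in\{\mathcal C,\mathcal C_{\mathbb Q}\}$.*

*(a) Let $U$ be nondecreasing in $b$, and put $\psi(y):=\sup_bU(y,b)\in(-\infty,+\infty]$. The optimistic follower is monotone on $\mathcal H$ if and only if*

$$U(y,b)=\min\{\psi(y),\varphi(b)\} \tag{2.11}$$

*and every local maximizer of $\psi$ is global.*

*(b) Let $U$ be nonincreasing in $b$, and put $\pi(y):=\inf\{b:y\in R_b\}\in[-\infty,+\infty]$. The pessimistic follower is monotone on $\mathcal H$ if and only if*

$$\Phi(h)=\min_{y\in Y}\max\{\pi(y),h(y)\}\qquad\text{for all }h\in\mathcal H. \tag{2.12}$$

Formula (2.11) is Model I with likelihood $\psi$ and a rescaled payoff. Formula (2.12) says that $1-\Phi(h)$ is the lower level value of Model III with $g=1-\pi$.

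*Proof* (a) Assume monotonicity. The inequality $U\le\min\{\psi,\varphi\}$ is clear. If it is strict at $(y,b)$, choose $c>b$ with

$$U(y,b)<t:=U(y,c)<\varphi(b).$$

By Lemma 2.1, the profile $c-M\|\cdot-y\|$ has a response $y_M$, of height $b_M\le c$, such that $\varphi(b_M)=U(y_M,b_M)\ge t$. The numbers $b_M$ are bounded, because $\varphi$ tends to $-\infty$ at $-\infty$. Hence $y_M\to y$ as $M\to\infty$.

A limit point $a\le c$ of $(b_M)$ satisfies

$$t\le\varphi(a)=U(y,a)\le U(y,c)=t.$$

Since $\varphi(a)<\varphi(b)$, we have $a<b$. But then $U(y,a)\le U(y,b)<t$, a contradiction. This proves (2.11).

Suppose next that $y$ is a local but not a global maximizer of $\psi$. Since $\sup\psi=\sup\varphi$, there are $c_0<c_1$ with $\varphi(c_0)<\psi(y)<\varphi(c_1)$. Take a steep cone $h\in\mathcal H$ with $h(y)\ge c_1$ and with $h\le c_0$ outside a neighborhood on which $\psi\le\psi(y)$. Then $y$ is a response and

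$$v(h)=\psi(y)<\varphi(c_1)\le\varphi(\Phi(h)),$$

contrary to (2.4).

Conversely, assume both conditions. If a response $y$ had $U(y,h(y))<\varphi(h(y))$, then $U(\cdot,h(\cdot))$ would equal $\psi$ near $y$. This would make $y$ a nonglobal local maximizer of $\psi$. Hence (2.4) holds.

Now suppose that $y\in R_b$ and $h(y)\ge b>\Phi(h)$. Then $U(y,h(y))\ge\varphi(b)\ge v(h)$, so $y$ is a response higher than the focus point. This is impossible. Therefore

$$\Phi(h)=\max\{b:(y,b)\in R,\ h(y)\ge b\},$$

which is monotone in $h$.

(b) Formula (2.12) clearly implies monotonicity. Assume monotonicity. We first prove that

$$R_b\subset\operatorname{conv}R_{b'}\qquad(b\le b'). \tag{2.13}$$

Fix $y\in R_b$. Call $c$ *regular* if $\varphi$ takes the value $\varphi(c)$ only at $c$. For regular $c>b$, the closed set $T=\{U\ge\varphi(c)\}$ lies in $Y\times(-\infty,c]$ and contains $(y,b)$.

Given a linear function $e$ and $M>0$, let $h$ be the lowest affine function with linear part $Me$ that lies on or above $T$. Its graph meets $T$, and no upward translate does. Hence $v(h)=\varphi(c)$. By Lemma 2.1 and regularity, some $y_M\in R_c$ has $h(y_M)=c$. Therefore

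$$b\le h(y)=c+M\big(e(y)-e(y_M)\big).$$

Letting $M\to\infty$ gives $e(y)\ge\min_{R_c}e$. As $e$ is arbitrary, $y\in\operatorname{conv}R_c$.

Let $b''$ be the largest number with $\varphi(b'')=\varphi(b')$. The function $\varphi$ is continuous, nonincreasing and unbounded below, and it takes only countably many values more than once. So there are regular numbers $c>b''$ decreasing to $b''$. Closedness of $R$ and Carathéodory's theorem give $y\in\operatorname{conv}R_{b''}$. Finally, $R_{b''}\subset R_{b'}$, because $U$ is nonincreasing in $b$ and $\varphi(b'')=\varphi(b')$. This proves (2.13).

Now let $h\in\mathcal H$, $y\in R_b$ and $b'=\max\{b,h(y)\}$. By (2.13) and concavity, some $y'\in R_{b'}$ has $h(y')\le b'$. If $\Phi(h)>b'$, then

$$U(y',h(y'))\ge\varphi(b')\ge\varphi(\Phi(h))=v(h).$$

Thus $y'$ would be a response lower than the pessimistic focus point. We conclude that $\Phi(h)\le\max\{\pi(y),h(y)\}$ for every $y$. By (2.4), equality holds at a focus point. □

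### 2.4 The dichotomy for nonconcave payoffs

NP-hardness alone does not exclude a nonconvex single level reformulation. To settle when one exists, consider *general instances*. The follower chooses $y\in Y$ and a vector $w$ in a rational box of any dimension, and he maximizes $U(y,f(x,y,w))$. The expression for $f$ may contain sums, minima and maxima. Let $\mathcal L_{\mathbb Q}$ be the class of profiles given by such expressions.

**Theorem 2.5** *Let $U$ be rational and piecewise linear, and let the follower be optimistic. Suppose that $\varphi$ is nondecreasing and that (2.4) holds on $\mathcal L_{\mathbb Q}$. Then every general instance has the same value and the same optimal $x$ as*

$$\max_{x,y,w}\ f(x,y,w)\qquad\text{s.t.}\qquad U\big(y,f(x,y,w)\big)=\varphi\big(f(x,y,w)\big), \tag{2.14}$$

*and deciding whether OPT reaches a given rational number is in NP. If either hypothesis fails, this decision problem is $\Sigma_2^p$-hard.*

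*Proof* Assume both hypotheses. By (F), equation (2.4) holds for $f(x,\cdot,w)$ for all feasible $x$ and $w$. Fix $x$, and let $(y,w)$ be an optimistic response with payoff $b$. Then $y$ is a focus point of $f(x,\cdot,w)$, so $(x,y,w)$ is feasible for (2.14). A feasible point with the same $x$ and a payoff $b'>b$ would have utility $\varphi(b')\ge\varphi(b)$, contradicting the choice of $(y,w)$. This proves the equivalence. Membership in NP follows by guessing the active affine pieces and solving a linear program.

For hardness, call a set $[\ell,u]:=\{(y,c):\ell(y)\le c\le u(y)\}$ with $\ell\le u$ in $\mathcal L_{\mathbb Q}$ a *band*. Define $v$ and $\Phi$ for bands by maximizing $U$ over the band. We first find bands $K\subset K'$ with $\Phi(K)>\Phi(K')$.

If $\varphi(b')>\varphi(b)$ for some rational $b'<b$, take $K=[b,b]$ and $K'=[b',b]$. Otherwise (2.4) fails for some $h\in\mathcal L_{\mathbb Q}$. Put $b=\Phi(h)$ and $t=v(h)$. There is a $y$ with $U(y,b)>t$, and necessarily $h(y)\ne b$.

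- If $h(y)<b$, choose a rational $c\in(h(y),b)$ with $U(y,c)>t$. Take $K=[h,h]$ and $K'=[h,\max\{h,c\}]$. Then $\Phi(K')\le c<b$.
- If $h(y)>b$, let $K_c=[\min\{h,c\},h]$. The function $v(K_c)$ is continuous and nonincreasing in $c$. It exceeds $t$ at $c=b$ and equals $t$ at $c=\max h$. Choose rationals $t<t_1<t_2<v(K_b)$, and let $c_i$ be the largest $c$ with $v(K_c)=t_i$. These numbers are rational by (F), and $c_2<c_1$. Every maximizer in $K_{c_i}$ has height $c_i$: lower points lie on the graph of $h$, and a higher one would contradict the maximality of $c_i$. Take $K=K_{c_1}$ and $K'=K_{c_2}$.

Write $K=[\ell,u]$ and $K'=[\ell',u']$. For a 3-CNF formula $F$, deciding whether $\exists x\,\forall w\ \neg F(x,w)$ is $\Sigma_2^p$-complete (Stockmeyer 1976). Let $x$ and $w$ range over unit cubes. With $\sigma$ and $d$ as in the proof of Theorem 2.3, put

$$\theta(x,w):=\min\big\{1,\ \max\{0,\ \sigma(x,w)+d(x)-d(w)\}\big\}.$$

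Rounding $x$ and $w$ changes $\sigma$ by at most $d(x)+d(w)$. In a yes-instance, some binary $x$ therefore has $\theta(x,\cdot)\equiv0$. In a no-instance, every $x$ has a $w$ with $\theta(x,w)=1$.

Give the follower one more variable $w_0\in[\min\ell',\max u']$. Put $M=\max u'-\min\ell'$, and let $f$ be the median of

$$\max\{\ell'(y),\ell(y)-M\theta\},\qquad w_0,\qquad \min\{u'(y),u(y)+M\theta\}.$$

In a yes-instance, the attainable pairs $(y,f)$ form exactly $K$ for some $x$. In a no-instance they form exactly $K'$ for every $x$. Hence $\mathrm{OPT}\ge\Phi(K)$ precisely in the yes-instances. □

In the hard case there is no polynomial time reduction to a single level mixed-integer linear program, unless $\mathrm{NP}=\Sigma_2^p$. For rational piecewise linear $g$ as in Example 2.1, Models I and II satisfy the hypotheses of the theorem, while Models III and IV do not. This matches the single level and min–max forms found by Zhu and Guo.

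## 3 Applications to newsvendor problems

The payoff (2.10) is artificial, so one might hope that inventory problems escape the hard side of the dichotomy. We show that they do not.

A retailer orders quantities $x_1,\dots,x_n\ge0$ of $n$ products. In suitable units, all demands equal a market size $y\in Y=[y_l,y_u]$, where $0<y_l<y_u$. With unit overage costs $o_i>0$ and unit shortage costs $s_i>0$, satisfaction is a constant minus the total regret:

$$f(x,y)=C-\sum_{i=1}^n\max\{o_i(x_i-y),\ s_i(y-x_i)\}. \tag{3.1}$$

The orders are restricted by linear planning constraints, which define a polytope and may involve auxiliary variables. The retailer evaluates a plan at the demand selected by (1.2).

**Theorem 3.1** *For the optimistic problem with rational data of the form (3.1), the following hold.*

*(a) If $\delta=0$ and $U$ is rational and piecewise linear, the problem is solvable in polynomial time.*

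*(b) If $U$ is continuous and $0<\delta'<\delta$, then for some constant $\alpha$ it is NP-hard to distinguish $\mathrm{OPT}\ge\alpha$ from $\mathrm{OPT}<\alpha-\delta'$. This holds even if $o_i=s_i$ for all $i$.*

We use two known results.

- *Martingale coupling* (Strassen 1965). Let $\xi$ and $\eta$ be finitely supported real random variables with equal means, such that $\mathbb E|y-\xi|\le\mathbb E|y-\eta|$ for all real $y$. Then they have a joint distribution with $\mathbb E[\eta\mid\xi]=\xi$.
- *Label Cover* (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with a map $\rho_e$ from $\{1,\dots,q\}$ to itself on each edge $e=(u,w)$. A labeling $a$ of the vertices satisfies $e$ if $\rho_e(a_u)=a_w$. For every $\varepsilon>0$ there is a $q$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or none satisfies more than an $\varepsilon$ fraction.

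*Proof of Theorem 3.1* Part (a) is a case of Theorem 2.3. For (b), choose $h\le h'$ in $\mathcal C_{\mathbb Q}$ with $\Phi(h)-\Phi(h')>\delta'$, and put $\alpha=\Phi(h)$.

Extend both functions to $\mathbb R$ by their formulas. For a rational $H\ge\max_Yh'$ and a large rational $M$, define

$$k'(y):=\min\{h'(y),\ H+M(y-y_l),\ H-M(y-y_u)\},\qquad k:=\min\{h,k'\}.$$

On $Y$ we have $k=h$ and $k'=h'$. Both functions equal $H+M(y-y_l)$ for $y\le0$, and both equal $H-M(y-y_u)$ for all large $y$.

Give each breakpoint a probability equal to the drop in slope divided by $2M$. Since the two functions have the same asymptotes, this yields

$$k'(y)=C-M\,\mathbb E|y-\xi|,\qquad k(y)=C-M\,\mathbb E|y-\eta|,$$

with a common constant $C$. The variables $\xi,\eta$ are nonnegative and finitely supported, and they have equal means. Since $k\le k'$, they have a martingale coupling. It may be chosen rational, because it solves a rational linear system. Let $\eta_1,\dots,\eta_q$ be copies of $\eta$ that are conditionally independent given $\xi$, and let $\Delta$ bound $|\eta-\xi|$.

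Take a Label Cover instance with edge set $E$. The auxiliary variables are probability vectors $p_u\in\mathbb R^q$, one for each vertex. For every edge $e=(u,w)$, require that $p_w$ be the image of the distribution $p_u$ under $\rho_e$. If these linear constraints are infeasible, no labeling satisfies all edges, and we output a fixed no-instance. One is given by fixed orders with profile $h'$.

Otherwise, create one product for each edge $e=(u,w)$ and each value $\omega$ of $(\xi,\eta_1,\dots,\eta_q)$. Constrain its order to equal $\sum_ap_w(a)\eta_a$, and let both of its unit costs be $M\Pr(\omega)/|E|$. There are $O(|E|)$ products, and

$$f(x,y)=C-M\,\mathbb E_{e,\omega}\Big|y-\sum_ap_w(a)\eta_a\Big|. \tag{3.2}$$

Convexity of the absolute value gives $f\ge k$, and Jensen's inequality gives $f\le k'$. So $f$ takes values in $J$ for $y\in Y$.

If a labeling satisfies all edges, its point masses are feasible and give $f(x,\cdot)=h$. Thus $\mathrm{OPT}\ge\alpha$.

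In the other case, take any feasible $p$ and draw the labels independently from it. The edge $(u,w)$ is satisfied with probability $\|p_w\|_2^2$, so $\mathbb E_e\|p_w\|_2^2\le\varepsilon$. The variables $\eta_a-\xi$ are centered and uncorrelated. Hence, for all $y\in Y$,

$$|f(x,y)-h'(y)|\le M\,\mathbb E_{e,\omega}\Big|\sum_ap_w(a)(\eta_a-\xi)\Big|\le M\Delta\sqrt\varepsilon.$$

The constants $M$ and $\Delta$ do not depend on $\varepsilon$. By upper semicontinuity of $\Phi$ at $h'$, a sufficiently small $\varepsilon$ gives $\mathrm{OPT}<\alpha-\delta'$. □

A small example shows how to apply the criterion. Let $Y=[200,800]$, $J=[0,1]$ and $g(y)=1-|y-500|/300$. An order of 800 units under a poor and a good salvage contract gives the profiles

$$h(y)=\frac34-\frac{800-y}{800}\ \le\ h'(y)=\frac34-\frac{800-y}{2400}.$$

Table 1 compares the active retailer of Model I with a retailer who adds a likelihood bonus to satisfaction.

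**Table 1** Focus points and their satisfaction levels

| Retailer | $U(y,b)$ | Focus point of $h$ | $\Phi(h)$ | Focus point of $h'$ | $\Phi(h')$ |
|---|---|---|---|---|---|
| Active | $\min\{g(y),b\}$ | $7000/11$ | $6/11$ | $600$ | $2/3$ |
| Additive | $b+g(y)/4$ | $800$ | $3/4$ | $500$ | $5/8$ |

The additive retailer rates the better contract lower. By Theorem 3.1, this single comparison proves that his multi-product problem is NP-hard, with any additive gap below $1/8$. By Example 2.1, the active retailer's problem is solvable in polynomial time for any number of products.

## 4 Conclusions

For payoff-driven followers with rational piecewise linear data and concave payoffs, monotonicity decides tractability. When it holds, the bilevel program is a fixed number of convex programs, however nonconvex the lower level may be. When it fails, constant-error approximation is NP-hard, and in the optimistic case this is already true for newsvendor problems. Under the hypotheses of Theorem 2.4, the max–min mechanism of Zhu and Guo is the only one that avoids hardness.

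Our classification assumes that $Y$ does not depend on $x$ and that the leader affects the follower through one scalar payoff. Extending it to several payoffs remains open. So does the question of whether $\delta$ is the exact approximation threshold beyond the case of Remark 2.1.
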